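# Coarse Q-learning and Overlapping Categories: Convergence, Instability, and Impossibility

Claude

*Autonomous unpublished manuscript*

## A Categorizations, learning rules and the main result

This section fixes the model and states the main theorem. In the Coarse Q-learning (CQL) model of Jehiel and Satpathy (2026a,b), Alice keeps one valuation for each similarity class of alternatives. Her valuations converge in some decision trees and cycle in others. We determine which categorizations guarantee convergence at high sensitivity, whatever menus Nature offers.

When any classes may meet in a menu, the answer is that no three classes may have overlapping payoff ranges. This condition yields almost-sure convergence for any number of classes and every menu distribution (Theorems 1 and 2). When three coarse classes overlap, there is an open set of environments in which no Robbins–Monro step-size rule, combined with any monotone and nearly greedy choice rule, reaches equilibrium from every initial valuation (Theorem 3).

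### A.1 Categorizations and environments

A finite set of alternatives is partitioned into classes $s\in\mathcal S$. Each alternative has a bounded reward distribution with positive variance. The *range* $I_s=[m_s,M_s]$ is the smallest interval containing the mean payoffs of the alternatives in $s$. The class is *coarse* if $m_s<M_s$ and *homogeneous* otherwise.

A symmetric *rivalry* relation specifies which pairs of distinct classes may appear in the same menu. The partition and this relation form a *categorization*. It is in *general position* if the ranges of no two classes share an endpoint.

An *environment* is a distribution over menus of alternatives that respects rivalry and offers each class with positive probability. Menus are drawn independently over time. Alice chooses a class and receives the reward of one of its available members, drawn uniformly.

The reduced tree $(p,\pi)$ records the probability $p(\omega)$ of each class menu $\omega$ and the mean payoff $\pi_s(\omega)\in I_s$ of choosing $s$ there. Every such pair arises from an environment: draw $\omega$ from $p$, and represent each class by a lottery over its best and worst alternatives. We topologize environments by their reduced trees. Below, a *menu* is a class menu in the support of $p$.

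For a choice profile $\sigma$, put
$$\Xi_s(\sigma):=\sum_{\omega\ni s}p(\omega)\sigma(s|\omega),\qquad g_s(\sigma):=\frac{\sum_{\omega\ni s}p(\omega)\sigma(s|\omega)\pi_s(\omega)}{\Xi_s(\sigma)}.$$
A pair $(\mathbf v,\sigma)$ is a *valuation equilibrium* (VE) if $\sigma$ chooses only highest-valued classes in each menu and $v_s=g_s(\sigma)$ whenever $\Xi_s(\sigma)>0$ (Jehiel and Samet, 2007).

Logit choice with sensitivity $\beta$ sets $\sigma(s|\omega)=e^{\beta v_s}/W_\omega$, where $W_\omega:=\sum_{t\in\omega}e^{\beta v_t}$. We then write $\Xi_s(\mathbf v)$ and $g_s(\mathbf v)$. The synchronous mean field is
$$\dot{\mathbf v}=F(\mathbf v):=g(\mathbf v)-\mathbf v. \tag{1}$$
Its zeros are the *smooth valuation equilibria* (SVE). An SVE is *stable* if all eigenvalues of $DF$ have negative real part, and *unstable* if some eigenvalue has positive real part.

### A.2 Learning rules and the characterization

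In period $k$, Alice chooses a class $s_k$ according to a profile $\sigma_k$, receives $r_k$, and sets
$$v_{k+1}(s)=v_k(s)+\alpha_k(s)\mathbf 1\{s_k=s\}\big(r_k-v_k(s)\big). \tag{2}$$
Both $\sigma_k$ and $\alpha_k(s)\in[0,1]$ are measurable with respect to the history $\mathcal I_k$ before period $k$. CQL combines logit choice with one of two step-size rules.

- *Visit counts.* Here $\alpha_k(s)=1/(\kappa_s+N_k(s)+1)$, where $\kappa_s>0$ and $N_k(s)$ counts past choices of $s$. Valuations are sample averages.
- *Inverse propensity weighting (IPW).* Here $\alpha_k(s)=\min\{\tfrac12,\alpha_k/\bar\Xi_k(s)\}$, with the gains and clipped propensity estimator of Jehiel and Satpathy (2026b, Section A.3). The clipping level is below the minimum of each $\Xi_s$ on $\prod_t I_t$. Bounded rewards make projection unnecessary.

We say that *competition is pairwise* if
$$I_s\cap I_t\cap I_u=\varnothing\quad\text{whenever } s \text{ is coarse and } t,u \text{ are distinct rivals of } s. \tag{P}$$

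**Theorem 1 (Convergent categorizations).** *For a categorization in general position, the following are equivalent.*

*(i) Competition is pairwise.*

*(ii) In every environment, for all sufficiently large $\beta$, visit-count CQL converges almost surely from every initial valuation.*

*(iii) In every environment, for all sufficiently large $\beta$, every solution of (1) converges.*

*(iv) Every environment has a stable SVE for all sufficiently large $\beta$.*

Proposition 1 derives (ii)–(iv) from (i) and also covers IPW. Proposition 2 shows that all three fail on an open set of environments when (i) fails.

### A.3 Relation to earlier work

Jehiel and Satpathy (2026a) prove convergence with two classes and under a self-correcting feedback condition. They construct robust rock–paper–scissors (RPS) cycles, and they prove a different impossibility result, about welfare. Their online appendix shows that the RPS instability survives calendar-time gains and, separately, full menu support. A contrast between two and three options also appears in Esponda et al. (2021), Li and Oikonomou (2024), and Satpathy (2026). Theorem 1 gives a necessary and sufficient condition that leaves the number of classes and the signs of the feedback unrestricted.

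Our treatment of a single pair of classes builds on the one-dimensional arguments of this literature. The new steps are to show that learning separates into pairs, and that the remaining interactions cannot sustain even small cycles.

Theorem 3 is in the spirit of Hart and Mas-Colell (2003), although the rule here may depend on the whole environment. It contrasts with Leslie and Collins (2005), where heterogeneous learning rates restore convergence in some games that otherwise cycle.

## B Convergence under pairwise competition

Throughout this section we assume (P) and fix an environment. General position is not needed. Until Section B.4, choice is logit, step-sizes follow one of the two rules above, and we work on an event of probability one.

### B.1 Stochastic approximation and barriers

**Lemma B.1.** *Let $u_{k+1}=u_k+a_kd_k+\xi_{k+1}$, where $u_k$ and $d_k$ are bounded, $0<a_k\to0$, $\sum a_k=\infty$, and $\sum\xi_k$ converges. The limit points of $(u_k)$ form an interval. Suppose that, for some $\eta>0$ and all large $k$, $|u_k-c|\le\eta$ implies $d_k\ge\eta$. Then $c$ is not a limit point. The same holds with $d_k\le-\eta$.*

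*Proof.* The increments vanish, which gives the first claim. The sequence $\tilde u_k:=u_k+\sum_{j\ge k}\xi_{j+1}$ has the same limit points and has increments $a_kd_k$. Eventually these are smaller than $\eta/4$ in absolute value, and they are at least $\eta a_k$ on $[c-\eta/2,c+\eta/2]$. If $\tilde u_k$ then visits this interval, it leaves through the top and never again falls below $c+\eta/4$. □

Valuations are convex combinations of their initial values and past rewards. They are therefore bounded, and $\Xi_s(\sigma_k)$ is bounded away from zero. By the strong law for martingales, $\liminf N_k(s)/k>0$.

Put $a_k=1/(k+1)$ under visit counts and $a_k=\alpha_k$ under IPW. Then
$$v_{k+1}(s)=v_k(s)+a_k\mu_k(s)\big(g_s(\sigma_k)-v_k(s)\big)+\xi_{k+1}(s),\qquad \mu_k(s):=\frac{\alpha_k(s)\Xi_s(\sigma_k)}{a_k}. \tag{3}$$
The speeds $\mu_k(s)$ are bounded above and away from zero. The martingale differences $\xi_{k+1}(s)$ have conditional variance $O(a_k^2)$, so their sum converges. Lemma B.1 gives
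$$\text{every limit point of } v_k(s)\text{ lies in }\big[\liminf_k g_s(\sigma_k),\ \limsup_k g_s(\sigma_k)\big]\subseteq I_s. \tag{4}$$

Under IPW, valuations move by $O(\alpha_k)$ per period. The two-timescale argument of Jehiel and Satpathy (2026b, Proposition 2) then gives $\mu_k(s)\to1$, so the mean field is (1).

Under visit counts, let $q_k(s):=(\kappa_s+N_k(s))/(k+\sum_t\kappa_t)$. The vector $Z_k:=(q_k(s),q_k(s)v_k(s))_s$ is a running average of $(\mathbf 1\{s_k=s\},\mathbf 1\{s_k=s\}r_k)_s$. In the coordinates $(\mathbf v,\mathbf q)$, its mean field is that of Jehiel and Satpathy (2026a):
$$\dot v_s=\frac{\Xi_s(\mathbf v)}{q_s}F_s(\mathbf v),\qquad \dot q_s=\Xi_s(\mathbf v)-q_s. \tag{5}$$
In both cases, the limit set of the process is compact, connected, and invariant under the mean field (Benaïm, 1999, Proposition 4.1 and Theorem 5.7).

**Lemma B.2.** *In any environment, with or without (P), visit-count CQL converges to a given unstable SVE with probability zero.*

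*Proof.* Pemantle (1990, Theorem 1) considers $Z_{k+1}=Z_k+a_k(\Phi(Z_k)+\zeta_{k+1})$, with smooth $\Phi$, steps of order $1/k$, and bounded martingale noise. He shows that convergence to a linearly unstable zero has probability zero if, near that zero, $\mathbb E[\langle\zeta_{k+1},\theta\rangle^+\mid\mathcal I_k]$ is bounded away from zero over unit tangent vectors $\theta$.

If $\mathbf v_k\to\mathbf v^*$, then $\mathbf q_k\to\Xi(\mathbf v^*)$. At that point the Jacobian of (5) is block triangular, with blocks $DF(\mathbf v^*)$ and $-I$, so the zero is linearly unstable.

For a unit vector $(\theta,\theta')$ with $\sum_s\theta_s=0$, the variable $\theta_{s_k}+\theta'_{s_k}r_k$ has positive conditional variance, because every class can be chosen and every reward is noisy. Compactness makes this uniform near $\mathbf v^*$. Since the noise is bounded, Pemantle's condition follows. □

### B.2 Reduction to pairs

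Choose $\gamma>0$ so that any two disjoint ranges are more than $4\gamma$ apart, and put $\epsilon:=e^{-\gamma\beta/2}$. From now on, constants in $O(\cdot)$ depend only on the categorization and the environment. A quantity is *negligible* if it is $O(\beta^j\epsilon)$ for some fixed $j$.

A class $s\in\omega$ is a *contender* in $\omega$ if $M_s\ge\max_{t\in\omega}m_t$. The ranges of all contenders contain this maximum. By (P), a menu with a coarse contender has at most two contenders.

Two classes that are contenders in the same menu are *opponents*. Three pairwise intersecting intervals have a common point, so (P) also implies:
$$\text{distinct rivals of a coarse class } s \text{ whose ranges meet } I_s \text{ have disjoint ranges.} \tag{6}$$

For each coarse $s$ and each opponent $t$, choose a *cut* $c_{st}\in(M_t+\gamma,M_t+2\gamma)$. We require it to differ from the $p$-weighted average of $\pi_s$ over every nonempty set of menus containing $s$.

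**Lemma B.3.** *For large $\beta$, no cut $c_{st}$ is a limit point of $v_k(s)$.*

*Proof.* By (4), we may assume $c_{st}\in I_s$. By (6) and the choice of $\gamma$, the range of every rival of $s$ is more than $\gamma$ away from $c_{st}$. Let $\Omega'$ be the set of menus containing $s$ whose other members all have ranges below $c_{st}$. This set includes any menu in which $s$ and $t$ are the contenders, so it is nonempty.

Suppose $k$ is large and $|v_k(s)-c_{st}|\le\gamma/4$. Then $s$ is chosen with probability $1-O(\epsilon)$ in the menus of $\Omega'$ and $O(\epsilon)$ elsewhere. Hence $g_s(\sigma_k)$ is within $O(\epsilon)$ of the average of $\pi_s$ over $\Omega'$, which differs from $c_{st}$. Apply Lemma B.1 to (3). □

The cuts divide each $I_s$ into closed cells. By Lemmas B.1 and B.3, all limit points of $\mathbf v_k$ lie in one box $J=\prod_sJ_s$, where $J_s$ is a cell of $I_s$. There are finitely many boxes, and we now fix one.

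Class $t$ *dominates* $s$ if $\min J_t\ge\max J_s+\gamma$. Opponents are *partners* if neither dominates the other. The *finalists* of a menu are its contenders that no other contender dominates. Every non-finalist is dominated by some member of the menu. A coarse class is *active* if it is a finalist somewhere, and *dormant* otherwise.

If $s$ and $t$ are partners, then
$$\max J_s\le M_t+2\gamma,\qquad \max J_t\le M_s+2\gamma. \tag{7}$$
For coarse $s$, this holds because a cell above $c_{st}$ would make $s$ dominate $t$. For homogeneous $s$, it holds because $I_s$ meets $I_t$.

A coarse class has at most one partner. Indeed, two partners would have disjoint ranges by (6), and the higher one would then dominate the class by (7).

Let $s$ be active. If it has a partner $t$, put $x:=\psi(\beta(v_s-v_t))$, where $\psi(y):=1/(1+e^{-y})$. For $\omega\ni s$, define
$$\theta_\omega(x):=\begin{cases}1&\text{if } s \text{ is the only finalist},\\ x&\text{if the finalists are } s \text{ and } t,\\ 0&\text{if } s \text{ is not a finalist},\end{cases}$$
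and
$$P_s(x):=\sum_{\omega\ni s}p(\omega)\theta_\omega(x),\qquad R_s(x):=\sum_{\omega\ni s}p(\omega)\theta_\omega(x)\pi_s(\omega),\qquad G_s:=R_s/P_s.$$
Both $P_s$ and $R_s$ are affine. The ratio $G_s$ is constant if $s$ has no partner or if $P_s(0)=0$. In every case it is analytic on a neighborhood of $[0,1]$. For homogeneous $s$, put $G_s\equiv m_s$.

**Lemma B.4.** *The following hold uniformly within sup-distance $\gamma/4$ of $J$.*

*(i) If $s$ is active, then $\Xi_s=(1+O(\epsilon))P_s(x)$ and $\Xi_sg_s=R_s(x)+O(\epsilon)P_s(x)$. The function $g_s-G_s(x)$ and its gradient in $\mathbf v$ are negligible.*

*(ii) Every derivative $\partial g_s/\partial v_u$ is $O(\beta)$. It is negligible if $u$ is dormant.*

*Proof.* (i) Put $e_\omega:=|\sigma(s|\omega)-\theta_\omega(x)|/P_s(x)$. We show that $e_\omega=O(\epsilon)$.

If $s$ is a finalist, then $\sigma(s|\omega)=(1-\rho_\omega)\theta_\omega(x)$, where $\rho_\omega=O(\epsilon)$ is the total probability of the non-finalists. If $s$ is not a finalist and has no partner, then $\sigma(s|\omega)\le\epsilon$ and $P_s$ is a positive constant.

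Suppose finally that $s$ has a partner $t$ and is not a finalist in $\omega$. We claim that some $u\in\omega$ dominates both $s$ and $t$.

- If $s$ is not a contender, some $u\in\omega$ has $m_u>M_s+4\gamma$, and (7) proves the claim.
- Otherwise an opponent $u\ne t$ in $\omega$ dominates $s$. By (6), $I_u$ and $I_t$ are disjoint. If $I_t$ were the higher range, $t$ would dominate $s$. So $I_u$ is higher, and $u$ dominates $t$.

Consequently $\sigma(s|\omega)\le e^{\beta(v_s-v_u)}\le2\epsilon x=O(\epsilon)P_s(x)$. This proves the first two estimates.

Next, with fixed signs,
$$g_s=\frac{G_s(x)+\sum_\omega\pm p(\omega)\pi_s(\omega)e_\omega}{1+\sum_\omega\pm p(\omega)e_\omega}.$$
Each $e_\omega$ is either identically zero or a ratio of positive sums of exponentials. In the latter case $\nabla\log e_\omega=O(\beta)$. Hence $\nabla e_\omega=O(\beta\epsilon)$, and the remaining claim follows.

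(ii) The function $g_s$ is the average of the $\pi_s(\omega)$ with weights proportional to $p(\omega)/W_\omega$. Moreover, $\partial\log W_\omega/\partial v_u=\beta\sigma(u|\omega)$, and $\sigma(u|\omega)\le\epsilon$ when $u$ is dormant. □

The position of the cuts matters in part (i). A rarely chosen class is assessed in the menus where it comes closest to winning (Jehiel and Satpathy, 2026b, Section E), so its signal can depend on distant classes. Placing $c_{ts}$ just above $M_s$ confines this dependence to dormant classes.

### B.3 Almost-sure convergence

For an active class $s$ with partner $t$, put
$$\Delta(x):=G_s(x)-G_t(1-x),\qquad h_\beta(y):=\beta\Delta(\psi(y))-y.$$
The next lemma removes the need for any genericity assumption on the environment.

**Lemma B.5.** *For large $\beta$, $|h_\beta(y)|\le\beta^{-2}$ implies $|h_\beta'(y)|\ge\frac12$.*

*Proof.* Let $d:=\Delta\circ\psi$. If the claim fails, there are sequences $\beta\to\infty$ and $y\to y_\infty\in[-\infty,\infty]$ with
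$$\beta d(y)=y+O(\beta^{-2}),\qquad \tfrac12<\beta d'(y)<\tfrac32.$$
In particular, $\Delta$ is not constant.

If $y_\infty$ is finite, it is a zero of $d$ of some finite order $j\ge2$. Therefore
$$\beta d(y)=\beta d'(y)\,\frac{y-y_\infty}{j}\,(1+o(1))\longrightarrow0.$$
Thus $y_\infty=0$ and $|\beta d(y)|\le(\frac34+o(1))|y|$. It follows that $y=O(\beta^{-2})$. But then $\beta d'(y)=O(\beta|y|)\to0$, a contradiction.

Suppose $y_\infty=+\infty$; the other case is symmetric. If $\Delta(1)\ne0$, then $y$ is of order $\beta$, so $\beta d'(y)=O(\beta e^{-y})\to0$. If $\Delta$ vanishes at $1$ to order $j$, then $d'/d\to-j$, so $\beta d(y)$ is bounded although $y\to\infty$. Both are contradictions. □

**Proposition 1 (Convergence).** *Assume (P). For every environment there is $\bar\beta$ such that, for all $\beta\ge\bar\beta$ and every initial valuation:*

*(i) visit-count CQL converges almost surely to a stable SVE;*

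*(ii) IPW CQL converges almost surely to an SVE;*

*(iii) the solution of (1) converges to an SVE.*

*Proof.* Let $J$ be a box containing the limit points of $\mathbf v_k$.

*Step 1: Each pair nearly settles.* Fix an active class $s$ with partner $t$, and let $y_k:=\beta(v_k(s)-v_k(t))$.

Under IPW, (3) and Lemma B.4 show that the drift of $y_k$ is $h_\beta(y_k)+O(\beta\epsilon)+o(1)$. By Lemma B.1, the limit points of $y_k$ form an interval on which $h_\beta=O(\beta\epsilon)$.

Under visit counts, put $X_k:=k^{-1}\sum_{j<k}\psi(y_j)$ and $Y_k:=\psi^{-1}(X_k)$. Since $P_s$ and $R_s$ are affine, the strong law and Lemma B.4 give
$$v_k(s)=\frac{\sum_{j<k}\Xi_s(\mathbf v_j)g_s(\mathbf v_j)}{\sum_{j<k}\Xi_s(\mathbf v_j)}+o(1)=G_s(X_k)+O(\epsilon)+o(1).$$
The same holds for $t$, with $1-X_k$ in place of $X_k$. Hence, for large $k$,
$$y_k-Y_k=h_\beta(Y_k)+O(\beta\epsilon),\qquad X_{k+1}-X_k=\frac{\psi(y_k)-\psi(Y_k)}{k+1}.$$
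Apply Lemma B.1 to $X_k$. The limit points of the bounded sequence $Y_k$ form an interval on which $h_\beta=O(\beta\epsilon)$, and so eventually $y_k-Y_k=O(\beta\epsilon)$.

In both cases, Lemma B.5 shows that the interval has length $O(\beta\epsilon)$. Thus there is $y^*$ with $|h_\beta'(y^*)|\ge\frac12$ such that every limit point of $y_k$ is negligibly close to $y^*$.

*Step 2: The limit set has negligible diameter.* Homogeneous classes converge by (4). For an active class, Step 1 and Lemma B.4(i) show that $g_s(\mathbf v_k)$ eventually varies by a negligible amount. By (4), so does $v_k(s)$. Lemma B.4(ii) and (4) then give the same conclusion for dormant classes.

Under visit counts, every limit point of $q_k(s)$ lies between the extreme values of $\Xi_s$ on the limit set, and $\nabla\log\Xi_s=O(\beta)$. Under either rule, the mean field on the limit set therefore has the form $\dot v_s=\mu_sF_s(\mathbf v)$, with $\mu_s-1$ negligible.

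*Step 3: The limit set is one equilibrium.* By invariance, each point of the limit set lies on an orbit that is defined for all real times and stays in that set. Along this orbit, $z:=F(\mathbf v)$ is bounded and solves the linear equation
$$\dot z=(Dg(\mathbf v)-I)\operatorname{diag}(\mu)\,z.$$
Let $\|z\|$ be the supremum over all coordinates and times. Since $h_\beta''=O(\beta)$, Lemma B.4 and Steps 1 and 2 give the following equations, each up to a negligible multiple of $\|z\|$:
$$\begin{aligned}
\dot z_s-\dot z_t&=h_\beta'(y^*)(z_s-z_t)&&\text{for active } s \text{ with partner } t,\\
\dot z_s&=-z_s+O(\beta)|z_s-z_t|&&\text{for the same } s \text{ and } t,\\
\dot z_s&=-z_s&&\text{for every other non-dormant } s,\\
\dot z_s&=-z_s+O(\beta)\max_{u\text{ non-dormant}}|z_u|&&\text{for dormant } s.
\end{aligned}$$

A bounded solution on $\mathbb R$ of $\dot w=aw+f(t)$, with constant $|a|\ge\frac12$, satisfies $\sup|w|\le2\sup|f|$. Applying this to the four lines in order bounds $\|z\|$ by a negligible multiple of itself. For large $\beta$, therefore, $z\equiv0$. Every limit point of $\mathbf v_k$ is an SVE.

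At such an SVE $\mathbf v^*$, the same estimates apply to $\dot z=DF(\mathbf v^*)z$. This equation has no nonzero bounded solution on $\mathbb R$, so $\mathbf v^*$ is hyperbolic and hence isolated. The limit set is connected, so it is a single point. This proves (ii).

There are at most countably many isolated SVE. Lemma B.2 excludes the unstable ones under visit counts, which proves (i). Part (iii) follows from the IPW argument without noise, using the continuous-time form of Lemma B.1. □

### B.4 Vanishing exploration

The same separation gives a learning foundation for exact VE. Under a *ranking rule*, Alice draws a strict ranking $\succ_k$ of the classes, independently of the current menu given $\mathcal I_k$, and chooses the highest available class.

The rule is *asymptotically greedy* if, for some deterministic $\epsilon_k\to0$,
$$v_k(s)\ge v_k(t)+\epsilon_k\quad\Longrightarrow\quad\Pr(t\succ_ks\mid\mathcal I_k)\le\epsilon_k.$$
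Examples are greedy choice with a fixed tie-breaking order, greedy choice with vanishing uniform exploration, and logit choice with $\beta_k\to\infty$. Let $\hat\sigma_k$ denote the empirical choice frequencies in each menu.

**Theorem 2 (Learning valuation equilibrium).** *Assume (P), and suppose every singleton menu has positive probability. With visit-count step-sizes and any asymptotically greedy ranking rule, almost surely every limit point of $(\mathbf v_k,\hat\sigma_k)$ is a VE.*

*Proof.* Singleton menus keep each $\Xi_s(\sigma_k)$ away from zero. Thus (3), (4) and Lemma B.3 continue to hold, with $o(1)$ in place of $O(\epsilon)$. The valuations approach a box $J$, and the probability of choosing a non-finalist tends to zero.

For an active $s$ with partner $t$, put $x_k:=\Pr(s\succ_kt\mid\mathcal I_k)$ and $X_k:=k^{-1}\sum_{j<k}x_j$. Then $\sigma_k(s|\omega)=\theta_\omega(x_k)+o(1)$. The strong law gives
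$$\hat\sigma_k(s|\omega)=\theta_\omega(X_k)+o(1),\qquad v_k(s)-v_k(t)=\Delta(X_k)+o(1).$$
When $X_k$ is near a point where $\Delta>0$, we have $x_k=1-o(1)$. Near a point where $\Delta<0$, we have $x_k=o(1)$. By Lemma B.1, a limit point $X$ of $X_k$ equals $1$ if $\Delta(X)>0$ and equals $0$ if $\Delta(X)<0$.

This is optimality in the menus whose finalists are $s$ and $t$. Any menu not of this kind has a single finalist, or only homogeneous finalists of equal value, so optimality holds there too. Consistency follows from the strong law, because valuations are sample averages. □

## C Instability with two rivals at one payoff level

We now prove the converse direction of Theorem 1. The example uses only two competitive menus, and one of its three classes may be homogeneous.

**Proposition 2 (Instability).** *Suppose the categorization is in general position and (P) fails. There is a nonempty open set of environments in which, for all sufficiently large $\beta$, the SVE are finite in number and all unstable. In these environments visit-count CQL almost surely fails to converge from every initial valuation, and almost every solution of (1) fails to converge.*

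*Proof.* *Step 1: The environment.* Let $s,t,u$ violate (P). By general position, we may assume that $t$ is coarse and choose $c\in I_u$ in the interior of $I_s\cap I_t$, different from the value of every other homogeneous class.

A positive affine change of payoffs only rescales $\beta$. We may therefore take $c=0$ and choose the unit so that any given finite list of payoffs lies in $I_s\cap I_t$.

Give each singleton menu weight $1$, give $\{s,u\}$ and $\{s,t\}$ weight $\delta$, and normalize these weights to obtain $p$. Set $\pi_u\equiv0$ and
$$\pi_s(\{s\})=1,\quad\pi_s(\{s,u\})=\frac2\delta,\quad\pi_s(\{s,t\})=-\frac4\delta,\quad\pi_t(\{t\})=-2,\quad\pi_t(\{s,t\})=\frac4\delta.$$
Give the remaining classes distinct nonzero singleton payoffs. With
$$A:=\tanh\frac{\beta(v_s-v_u)}2,\qquad B:=\tanh\frac{\beta(v_s-v_t)}2,$$
we obtain
$$g_s=A-2B+O(\delta),\qquad g_t=-2B+O(\delta),\qquad g_u=O(\delta),$$
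and every other signal is constant up to $O(\delta)$. These estimates hold uniformly in the $C^1$ norm, as functions of $\beta\mathbf v$. They also hold throughout a sufficiently small neighborhood of the environment.

*Step 2: Every SVE is unstable.* Consider SVE along a sequence with $\delta\to0$ and $\beta\to\infty$, and pass to a subsequence on which $(A,B)\to(A_*,B_*)$. Then $v_s-v_t\to A_*$ and $v_s-v_u\to A_*-2B_*$.

If $A_*>0$, then $B_*=1$. So $v_s-v_u$ has a negative limit and $A_*=-1$, a contradiction. Symmetrically, $A_*<0$ is impossible. Hence $A_*=0$, which forces $v_s-v_u\to0$ and $B_*=0$.

For small $\delta$ and large $\beta$, every SVE therefore has $A$ and $B$ close to zero. There, $Dg/\beta$ is close to a matrix whose only nonzero rows are $s$ and $t$, and whose $(s,t)$ block is
$$Q=\frac12\begin{pmatrix}-1&2\\-2&2\end{pmatrix}.$$
The eigenvalues of $Q$ are $(1\pm i\sqrt7)/4$. Thus every SVE is unstable.

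*Step 3: Non-convergence.* Fix $\delta$ and shrink the neighborhood. At any SVE, the three valuations $v_s,v_t,v_u$ are then separated from all other valuations, and the others are separated from one another. Since all singleton menus have positive probability, the entries of $Dg$ outside the $(s,t,u)$ block are exponentially small in $\beta$. Also $Dg\,\mathbf 1=0$.

Suppose $Dg\,z=z$. Invertibility of $Q$ shows that $z_s-z_u$ and $z_t-z_u$ are exponentially small multiples of $\|z\|$. The same then holds for $Dg\,z$, so $z=0$. Every SVE is therefore isolated, and compactness makes their number finite.

By (4), a limit of the learning process must be an SVE. Lemma B.2 gives this event probability zero. For (1), the initial points attracted to an unstable equilibrium lie in countably many preimages of its local center-stable manifold, and so form a null set. □

Propositions 1 and 2 together prove Theorem 1.

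## D Impossibility under arbitrary step-sizes

Proposition 2 concerns particular learning rules. One might hope to restore convergence by slowing some classes, freezing others, or changing the exploration rule. We now allow $\alpha_k$ and $\sigma_k$ in (2) to depend on the entire history and on the true environment.

A choice rule is *monotone* if $v_k(s)>v_k(t)$ implies $\sigma_k(s|\omega)\ge\sigma_k(t|\omega)$ for all $s,t\in\omega$. Given three classes $1,2,3$, let $H_k$ and $L_k$ be the highest and lowest of their valuations.

**Theorem 3 (Impossibility).** *Suppose classes $1,2,3$ are mutual rivals whose ranges have a common interior point. For a suitable origin and unit of payoffs, there are a nonempty open set of environments and a constant $C$ with the following properties.*

*(i) At every VE, and at every SVE with sufficiently large $\beta$, the valuations of the three classes differ by less than $\frac14$.*

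*(ii) Take any step-size rule, any monotone choice rule, and any date $n$. Suppose that from date $n$ on, a class valued at least $\frac12$ below the best is chosen from $\{1,2,3\}$ with probability at most $\frac1{400}$. Then*
$$\Pr\big(H_k-L_k\ge\tfrac12\text{ for all }k\ge n\big)\ \ge\ \Pr\big(H_n\ge\tfrac12,\ L_n\le-\tfrac12\big)-C\sum_{k\ge n}\mathbb E\max_s\alpha_k(s)^2.$$

*Proof.* Choose the origin and unit so that all three ranges contain $[-13,47]$. With indices taken modulo $3$, let $p$ be proportional to the following weights.

| Menu | Weight | Payoff of class $i$ |
|---|---|---|
| $\{i\}$ | $4$ | $-7$ |
| $\{i,i-1\}$ | $1$ | $47$ |
| $\{i,i+1\}$ | $1$ | $-13$ |
| $\{1,2,3\}$ | $300$ | $1$ |

Every other class appears only in its singleton menu, with weight $1$.

*Step 1: Every VE equalizes the three valuations.* By cyclic symmetry there are two cases to exclude. In both, let $x$ be the probability of choosing $2$ from $\{1,2\}$.

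Suppose class $3$ is strictly highest, so that $v_3=1$. Then $v_2\ge-7$, with equality only if $x=0$. Likewise $v_1\le-7$, with equality only if $x=1$. Hence $v_2>v_1$, so $x=1$ and $v_2=19/5>v_3$, a contradiction.

Suppose instead that $v_1=v_2>v_3$. Whatever the choice in the ternary menu, $v_1-1$ has the sign of $14x$ and $v_2-1$ has the sign of $-46(1-x)$. Hence $v_1>v_2$, again a contradiction.

Limits of VE of nearby environments are VE of this environment. The same is true of limits of their SVE as $\beta\to\infty$. Compactness gives (i) on a neighborhood.

*Step 2: Drift of the extreme valuations.* Let $x,x',y$ be the probabilities of choosing $i$ from $\{i,i-1\}$, $\{i,i+1\}$ and $\{1,2,3\}$. When its valuation is $v$, its expected increment is a nonnegative multiple of
$$d(v)=4(-7-v)+x(47-v)+x'(-13-v)+300y(1-v).$$
For fixed choice probabilities, $d$ is decreasing in $v$.

Suppose $H_k\ge\frac14$ and $L_k\le-\frac14$. By monotonicity, some highest-valued class $i_k$ has $y\ge\frac13$. For this class,
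$$d(\tfrac12)\ge-30-13.5+50>6.$$
Some lowest-valued class $j_k$ has $x\le\frac12$. This is immediate if the lowest class is unique. If two classes tie, take the one whose predecessor is the highest class. By hypothesis $j_k$ has $y\le\frac1{400}$, so
$$d(-\tfrac12)\le-26+23.75+1.125<-1.$$

These strict inequalities persist on a neighborhood of the environment, uniformly over the choices in any additional menus. Thus $i_k$ has nonnegative drift when $H_k\le\frac12$, and $j_k$ has nonpositive drift when $L_k\ge-\frac12$.

*Step 3: Control of the noise.* Let $\bar r$ bound the absolute rewards. Put $K:=\bar r+\frac12$, $\bar\alpha_k:=\max_s\alpha_k(s)$ and $\phi(u):=\max\{\frac12-u,0\}^2$. The function $\phi$ is nonincreasing and satisfies $\phi(u+w)\le\phi(u)+\phi'(u)w+w^2$.

Let $\tau$ be the first $k\ge n$ at which $H_k<\frac14$ or $L_k>-\frac14$. For $n\le k<\tau$, we have
$$\mathbb E[\phi(H_{k+1})\mid\mathcal I_k]\le\mathbb E[\phi(v_{k+1}(i_k))\mid\mathcal I_k]\le\phi(H_k)+K^2\bar\alpha_k^2.$$
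If $H_k\le\frac12$, the second inequality follows from Step 2. If $H_k>\frac12$, it follows from $v_{k+1}(i_k)\ge\frac12-K\bar\alpha_k$. The same bound holds for $\phi(-L_k)$.

On the event $E:=\{H_n\ge\frac12,\ L_n\le-\frac12\}$, the sum $\phi(H_k)+\phi(-L_k)$ is zero at date $n$. It exceeds $\frac1{16}$ at date $\tau$. Optional stopping yields
$$\Pr(E,\ \tau<\infty)\le32K^2\sum_{k\ge n}\mathbb E\,\bar\alpha_k^2,$$
which proves (ii). □

The cyclic binary payoffs come from the RPS tree of Jehiel and Satpathy. The new ingredient is a heavily weighted ternary menu whose payoff equals the average over the other menus. Its weight holds up the highest valuation until another class has actually overtaken it. Its payoff prevents a two-way tie from becoming an equilibrium. The argument uses only the signs of two drifts, which no choice of step-sizes can reverse.

Call a learning rule *admissible* if it uses a monotone, asymptotically greedy ranking rule and its step-sizes satisfy $\alpha_k(s)\le\bar\alpha<1$ and $\mathbb E\max_s\alpha_k(s)^2\le b_k$. Here $\bar\alpha$ and the summable sequence $(b_k)$ must not depend on the initial valuation. A rule *learns VE* if, from every initial valuation, $\mathbf v_k$ almost surely approaches the set of VE valuations.

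**Corollary 1.** *Suppose all classes are coarse, all pairs are rivals, and the categorization is in general position. Consider environments in which every singleton menu has positive probability. The following are equivalent.*

*(i) No three ranges have a common point.*

*(ii) Greedy choice with sample-average valuations learns VE in every such environment.*

*(iii) In every such environment, some admissible rule learns VE.*

*Proof.* Theorem 2 gives (i)⇒(ii). The rule in (ii) is admissible: $N_k(s)$ dominates the binomial count of the menu $\{s\}$, so $\mathbb E\,\alpha_k(s)^2=O(k^{-2})$. Thus (ii)⇒(iii).

If (i) fails, general position gives three ranges with a common interior point. Take an environment from Theorem 3 and any admissible rule. Choose $n$ so large that the choice condition of that theorem holds and $C\sum_{k\ge n}b_k<1$.

The initial valuation retains weight at least $(1-\bar\alpha)^n$ at date $n$. If $v_0(1)$ is high enough and $v_0(2)$ is low enough, the event $E$ is therefore certain. With positive probability, the valuations then stay away from every VE forever. □

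On this class of categorizations, greedy sample averaging gives a convergence guarantee whenever any admissible rule does, including rules designed separately for each environment.

## E Illustrations and scope

### E.1 Example: How fine can a rating scale be?

Suppose each product has a score that differs from its mean payoff by at most $e$, and Alice groups scores into grades of width $w$. The range of grade $j$ lies in $[jw-e,(j+1)w+e]$.

If $w>2e$, no three ranges meet, so Proposition 1 applies for any number of grades and any menu distribution. If $w<2e$ and the ranges nearly fill these bounds, three consecutive grades share an interior payoff level, and Theorem 3 applies. Refining a rating scale can thus destroy the guarantee that learning reaches equilibrium.

### E.2 Example: Adding an outside option

Two rival coarse classes always satisfy (P). Add an outside option with mean payoff $c$ that can compete with at least one of them. If $c$ lies outside one of the two ranges, convergence remains guaranteed. If $c$ is interior to both, Proposition 2 gives an open set of environments with no stable equilibrium. A third coarse class is not needed for persistent fluctuations.

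### E.3 Scope

The threshold $\bar\beta$ in Proposition 1 may depend on the environment, and the proposition makes no claim for unnormalized calendar-time gains. Theorem 1 does not classify every categorization with shared endpoints. Theorem 3 requires valuations that are separated once the step-sizes have become small. Almost-sure failure from every initial valuation is proved only for visit counts, in Proposition 2.
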